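# Optimal Scaling of Distribution-Level AirComp for Bayesian Federated Learning under Peak and Average Power Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air computation (AirComp) lets a base station multiply the Gaussian posteriors of $K$ devices in a number of channel uses that does not grow with $K$. However, devices with few samples rarely have Gaussian posteriors, which leaves open the airtime needed for the true global posterior. We determine this airtime, up to model-dependent constant factors, for every identifiable analytic model, allowing arbitrary codes and unlimited feedback over a Rayleigh fading channel. Under a peak power constraint it has order $\min\{t:2^t\ln(1/b_t)\ge\ln K\}$, where $b_t$ is the normalized distance from the model to the exponential families of order $t$. For large $K$ it is exactly $m$ for an exponential family of order $m$. It is unbounded for every other model, and it is $\Theta(\log\log K)$ for logistic and Poisson regression. Uncoded analog transmission attains these limits. Under an average power constraint, the optimal airtime of the two regression models falls to $\Theta(\log\log\log K)$ and is attained by a digital scheme.

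## I. Introduction

Bayesian federated learning (FL) seeks the posterior distribution of model weights given data that remain on many devices. The global log-likelihood is a sum of local terms, and a wireless channel adds simultaneous transmissions. This makes AirComp [1], [2] a natural tool for the task.

Hong, Seo, and Lee [3] developed this idea into distribution-level AirComp. Each device fits a mean-field Gaussian to $d$ weights, and the base station (BS) combines the fits from $2d$ superimposed values per round. A round therefore takes the same time for any number $K$ of devices. Their motivation is scarce and heterogeneous data. In that regime local likelihoods can be far from Gaussian, and their analysis concerns stationarity of a variational objective. It does not say whether the posterior itself can be obtained in constant time.

Several methods approach the true posterior. Wireless Langevin Monte Carlo reuses channel noise for sampling [4]. Polynomial approximate sufficient statistics replace the model by a nearby exponential family [5]. Surrogate likelihoods refine an estimate through rounds of gradient aggregation [6]. These works give upper bounds for particular schemes.

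Existing converses do not settle the question. The Pitman–Koopman–Darmois theorem [7] says that, under regularity conditions, only exponential families have sufficient statistics of bounded dimension. Abelson [8] and Luo and Tsitsiklis [9] bound the number of real messages in interactive protocols, the latter for finding a root of a sum of two polynomials. These results concern exact answers and smooth messages. Here the answer is approximate and the encoders may be discontinuous. Lee, Barnes, and Özgür [10] bound over-the-air estimation error through channel capacity. However, one channel use can carry order $\log K$ bits, which is also the order needed to describe the posterior, so counting bits cannot exclude constant time.

In this paper, we find the optimal dependence on $K$ over all interactive codes. The contributions are the following.

- *A Scaling Law for Every Model*: Under a peak power constraint, the minimum airtime is determined by the Kolmogorov widths of the log-likelihoods (Theorem 4). It is $\Theta(\log\log K)$ for logistic and Poisson regression. For mean-field Gaussians and large $K$, the payload $2d$ of [3] is exactly optimal, even if only the global mean is wanted.
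- *Reduction of Arbitrary Codes to Linear Queries*: Any peak-limited protocol with $T$ channel uses can be simulated by $T$ linear queries about the device population, at a controlled loss in success probability (Lemma 2).
- *A Precision Limit for Linear Queries*: With $n-1$ adaptive linear queries about a point, the gradient of a nondegenerate analytic convex function of $n$ variables can be found at that point to only $2^{O(n)}$ digits (Theorem 2).
- *Separation of Peak and Average Power*: Under an average power constraint, $O(\log\log\log K)$ channel uses suffice for every model, and this is optimal for the two regression models (Theorems 5 and 6).

Doubly logarithmic lower bounds are known for root finding from function and derivative values [11] and for adaptive sparse recovery [12]. To our knowledge, no such bound was known for arbitrary AirComp codes, nor a characterization valid for each individual model.

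Sections II and III define the inference task and the channel. Section IV gives the analog scheme, Section V the converse and the scaling laws, and Section VI their consequences for specific models. Section VII discusses the scope of the results.

## II. Background & Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may change between lines. Unless stated otherwise, they may depend on the model, the channel parameters, and the error tolerance. They never depend on $K$ or $T$.

### A. Posterior Aggregation in Bayesian FL

Device $k$ holds a dataset $z_k\in\mathcal Z$, possibly a single sample. Its negative log-likelihood $\ell_{z_k}$ is defined on a compact convex set $\mathcal W\subset\mathbb R^d$ with nonempty interior. For a continuous positive prior $p_0$ on $\mathcal W$, the global posterior is

$$p(w|\mathbf z)\propto p_0(w)e^{-KF_{\mathbf z}(w)},\qquad F_{\mathbf z}=\frac1K\sum_{k=1}^K\ell_{z_k}.$$

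For a measure $\mu$ on $\mathcal Z$, put $F_\mu=\int\ell_z\,d\mu(z)$.

Fix $\kappa>0$. A function $F$ is *regular* if it has a minimizer $w_F$ at distance at least $\kappa$ from $\partial\mathcal W$ and

$$F(w)-F(w_F)\ge\kappa|w-w_F|^2\quad\text{on }\mathcal W.\tag{1}$$

We call $\mathbf z$ regular if $F_{\mathbf z}$ is regular, and denote the minimizer by $w_{\mathbf z}$. The losses need not be convex.

**Assumption 1 (Analytic).** For some $r_0,B>0$, every $\ell_z$ extends holomorphically to the complex $r_0$-neighborhood of $\mathcal W$, with modulus at most $B$.

**Assumption 2 (Identifiable).** For some finitely supported distribution $\mu_0$, the function $F_{\mu_0}$ is regular with $2\kappa$ in place of $\kappa$. At its minimizer $w_0$, the gradients $\{\nabla\ell_z(w_0)\}_{z\in\mathcal Z}$ span $\mathbb R^d$.

We use two standard consequences. First, every $F$ sufficiently close to $F_{\mu_0}$ in $C^2(\mathcal W)$ is regular, and its minimizer is Lipschitz in $F$. Indeed, $\nabla^2F\succeq2\kappa I$ on a fixed ball around $w_0$, and the factor of two in Assumption 2 preserves (1) outside that ball.

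Second, uniformly over regular $\mathbf z$, the total variation distance satisfies

$$\mathrm{TV}\Big(p(\cdot|\mathbf z),\,\mathcal N\big(w_{\mathbf z},(K\nabla^2F_{\mathbf z}(w_{\mathbf z}))^{-1}\big)\Big)\to0.\tag{2}$$

This follows from Taylor's theorem in the variable $u=\sqrt K(w-w_{\mathbf z})$, with $Ce^{-\kappa|u|^2}$ as a dominating function.

### B. Approximation by Exponential Families

Additive constants do not affect a posterior, so we use the seminorm $\|f\|_\circ=\inf_{a\in\mathbb R}\sup_{\mathcal W}|f-a|$. The *order* $m\le\infty$ of the model is the dimension of $\operatorname{span}\{\ell_z-\ell_{z'}\}$ modulo constants. It is finite exactly for (possibly curved) exponential families. The Kolmogorov widths are

$$b_t=\inf_{f_0,\dots,f_t\in C(\mathcal W)}\ \sup_{z}\ \inf_{a\in\mathbb R^t}\Big\|\ell_z-f_0-\sum_{i=1}^ta_if_i\Big\|_\circ.\tag{3}$$

They are at most $B$, decrease to zero by the Arzelà–Ascoli theorem, and vanish exactly when $t\ge m$. Define

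$$\beta_t=\ln\frac{eB}{b_t}\in[1,\infty],\qquad\tau(K)=\min\{t\ge1:2^t\beta_t\ge\ln K\}.\tag{4}$$

For $K\ge3$ we have $\tau(K)\le\lceil\log_2\ln K\rceil$, and $\tau(K)\to m$ as $K\to\infty$.

## III. System Model

We count real channel uses after phase compensation. In use $t$, the BS receives

$$Y_t=\sum_{k=1}^Kh_{k,t}X_{k,t}+N_t,\qquad N_t\sim\mathcal N(0,\sigma^2)\ \text{i.i.d.}$$

The gains $h_{k,t}\ge0$ are Rayleigh distributed, with $\mathbb Eh_{k,t}^2\in[g_0,1]$ for a fixed $g_0>0$. They are independent of the data and the noise, and may be correlated across devices and time.

The BS broadcasts each $Y_t$ without error or cost. The input $X_{k,t}$ is any measurable function of $z_k$, the local gains so far, $Y_1,\dots,Y_{t-1}$, and private or shared randomness. Encoders may differ across devices. Our converses remain valid if everyone knows all gains in advance.

The *peak* constraint is $X_{k,t}^2\le P$. A budget of $P$ per OFDM symbol, as in [3], implies it. The *average* constraint is $\mathbb EX_{k,t}^2\le P$ for every $k$, $t$, and $\mathbf z$.

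After $T$ uses the BS outputs a distribution $\hat p$. Fix $\varepsilon\in(0,1)$. Let $T_{\rm pk}(K)$ and $T_{\rm av}(K)$ be the least $T$, under the respective constraint, for which some protocol achieves

$$\mathbb E\,\mathrm{TV}\big(\hat p,p(\cdot|\mathbf z)\big)\le\varepsilon\quad\text{for every regular }\mathbf z.\tag{5}$$

Heterogeneity enters through this worst case, since the devices need not sample from a common member of the model.

## IV. Posterior Aggregation with Analog AirComp

### A. Averaging over Fading Channels

The basic operation is truncated channel inversion [2].

**Lemma 1.** For any $\phi:\mathcal Z\to[-1,1]$, one peak-limited channel use estimates $K^{-1}\sum_k\phi(z_k)$ within $K^{-3/5}$, outside an event of probability $O(K^{-1/15})$ that does not depend on $\phi$.

*Proof.* Device $k$ sends $\sqrt PK^{-1/3}\phi(z_k)/h_{k,t}$ if $h_{k,t}\ge K^{-1/3}$ and is otherwise silent. The estimate is $K^{-2/3}Y_t/\sqrt P$. Its error is at most the fraction of silent devices plus $K^{-2/3}|N_t|/\sqrt P$. This bound has mean $O(K^{-2/3})$, and Markov's inequality applies. ∎

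### B. Approximation Followed by Refinement

The scheme combines approximate sufficient statistics [5] with Newton's method. All averages use Lemma 1, and iterates are projected onto $\mathcal W$.

**Algorithm 1: Analog Posterior Aggregation**

1. Choose approximants $g_z$ in an affine space of dimension at most $t$, with $\|\ell_z-g_z\|_\circ\le2b_t$.
2. Average the coordinates of the $g_{z_k}$ to obtain $\hat F$. Let $\hat w$ minimize $\hat F$.
3. Repeat $\tau(K)+2$ times: average the gradients and Hessians at $\hat w$ and take a Newton step.
4. Average the Hessians at $\hat w$ to obtain $\hat S$. Output $\mathcal N(\hat w,(K\hat S)^{-1})$.

**Theorem 1.** For all large $K$, $T_{\rm pk}(K)\le C\tau(K)$ and $T_{\rm pk}(K)\le m$.

*Proof.* Take $t=\max\{\tau(K),t_0\}$ for a large constant $t_0$. The algorithm makes $O(\tau(K))$ channel uses, so with probability $1-o(1)$ all of them meet the bound of Lemma 1.

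Fix $z'\in\mathcal Z$. In an Auerbach basis, whose vectors and coordinate functionals have norm one, the coordinates of $g_z-g_{z'}$ are at most $6B$ in modulus. Hence $\|\hat F-F_{\mathbf z}\|_\circ\le2b_t+6BtK^{-3/5}$. By (1), the error $\Delta_0=|\hat w-w_{\mathbf z}|$ after Step 2 is at most $C(b_t+tK^{-3/5})^{1/2}$.

Within a fixed distance of $w_{\mathbf z}$, a Newton step gives $\Delta_{i+1}\le C_1(\Delta_i^2+K^{-3/5})$. Thus $u_i=2C_1\Delta_i$ satisfies $u_{i+1}\le\max\{u_i^2,CK^{-3/5}\}$. For large $t_0$ and $K$, the starting point lies in this region and $u_0\le\max\{e^{-\beta_t/4},K^{-1/4}\}$. By (4), Step 3 ends with error $O(K^{-3/5})$. The mean is then accurate to $o(K^{-1/2})$ and the Hessian to $o(1)$, so (2) gives (5).

If $m<\infty$, run only Steps 1 and 2, with $t=m$ and $g_z=\ell_z$. Modulo constants, $\hat F-F_{\mathbf z}$ is then $O(K^{-3/5})$ in $C^2$. Hence $\kappa\Delta_0^2\le CK^{-3/5}\Delta_0$, and $\hat S=\nabla^2\hat F(\hat w)$ suffices. ∎

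## V. Converse Analysis and Optimal Scaling

### A. Converse Analysis

A *linear query* about a hidden $x\in\mathbb R^n$ returns $a^\intercal x$ exactly, for a chosen vector $a$. The first step replaces an arbitrary code by such queries. It is similar in spirit to the linearization of streaming algorithms in [13], but uses Esseen's Fourier method for concentration functions [14].

**Lemma 2.** Fix the randomness of a peak-limited protocol with $T\ge1$ uses, and fix gains with $h_{k,t}^2P/\sigma^2\le\Gamma$, where $\Gamma\ge1$. Let the datasets be i.i.d. from a distribution $\mu_x$ on a finite set, where $\mu_x$ is affine in $x$ and $\mu/2\le\mu_x\le2\mu$ for a fixed distribution $\mu$. Then a randomized algorithm making $T$ adaptive linear queries about $x$ generates $\tilde Y\in\mathbb R^T$ such that

$$\Pr\nolimits_x(Y\in E)\le\Lambda\Pr\nolimits_x(\tilde Y\in E),\qquad\Lambda=(CT^2\Gamma)^T,$$

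for all such $x$ and all Borel sets $E$. Here $C$ is absolute.

*Proof.* See Appendix A. ∎

The loss $\Lambda$ has no direct dependence on $K$. To absorb it, we need a query lower bound that holds even for small success probabilities.

**Theorem 2.** There is an absolute constant $A$ with the following property. Let $G$ be holomorphic on $\{x\in\mathbb C^n:|x|<2000\}$, with $\|\nabla^2G\|\le1/(100n)$ there, and real and convex at real points. Suppose that, for some $\beta\ge1$,

$$\max_{x\in\mathbb R^n,\,|x|\le1}v^\intercal\nabla^2G(x)v\ge e^{-\beta}\quad\text{for every unit }v\in\mathbb R^n.\tag{6}$$

For every $\delta\in(0,1/2]$, there is a real ball inside $\{|x|\le2\}$ such that the following holds for $x$ uniform on it. Any randomized algorithm making at most $n-1$ adaptive linear queries estimates $\nabla G(x)$ within

$$\exp\big(-A^n(\beta+\ln(1/\delta))\big)$$

with probability at most $\delta$.

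*Proof.* See Appendix B. ∎

Without convexity, adaptivity can save queries. The gradient of $x_1x_3^2+x_2x_3$ varies along every direction, yet it is determined by querying $x_3$ and then $2x_3x_1+x_2$. In our application, $G$ is the negative minimum of a loss that is affine in $x$, so it is convex even when the loss is not convex in $w$.

**Theorem 3.** Fix $p\in(0,1]$ and $a\in(0,1/3]$, and let $K\ge3$. Suppose a peak-limited protocol with $T$ uses outputs $\hat w$ with $\Pr(|\hat w-w_{\mathbf z}|\le K^{-a})\ge p$ for every regular $\mathbf z$. Then

$$\ln K\le CA_1^T\big(\beta_T+\ln\ln K+\ln(1+P/\sigma^2)\big),\tag{7}$$

where $A_1\ge2$ is absolute and $C$ depends only on the model, $p$, and $a$.

*Proof.* See Appendix C. ∎

### B. Scaling under a Peak Power Constraint

**Theorem 4.** Under Assumptions 1 and 2, for all large $K$,

$$c\,\tau(K)\le T_{\rm pk}(K)\le C\,\tau(K).$$

Moreover, $T_{\rm pk}(K)=m$ for all large $K$ if $m<\infty$, and $T_{\rm pk}(K)\to\infty$ otherwise.

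*Proof.* Theorem 1 gives the upper bounds. By (2) and (5), a sample from $\hat p$ lies within $K^{-1/3}$ of $w_{\mathbf z}$ with probability at least $(1-\varepsilon)/2$ for large $K$. Thus (7) holds with $T=T_{\rm pk}(K)$.

For each fixed $T<m$, $\beta_T$ is finite and (7) fails for large $K$. This proves the last assertion and shows that $T_{\rm pk}(K)\ge1$.

For large $K$, (7) also implies that $\ln K\le CA_1^T\beta_T$ or $\ln K\le(CA_1^T)^2$. Since $\beta_t\ge1$ is nondecreasing, both cases give $\tau(K)\le CT$. ∎

The two factors in (4) correspond to the two parts of Algorithm 1. The best $t$ fixed statistics supply about $\beta_t$ digits of the mode, and each Newton step doubles that number. No code improves on this by more than a constant factor in airtime. The converse needs only a point estimate, so the full posterior and an accurate mode have the same order of cost.

### C. Scaling under an Average Power Constraint

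An average constraint allows a few randomly chosen devices to transmit at high power. Several low-precision sums can then be packed into the digits of one symbol, as in digital computation codes [15].

**Theorem 5.** Under Assumptions 1 and 2, $T_{\rm av}(K)=O(\log\log\log K)$.

*Proof.* See Appendix D. ∎

This scheme has peak power at most $P\sqrt K$. Together with Theorem 6 below, it shows that the dependence on $P$ in (7) cannot be removed.

## VI. Results for Specific Models

### A. Gaussian Posteriors

Let $\ell_z(w)=\frac12\sum_i\rho_i(w_i-\bar w_i)^2$. The precisions $\rho_i>0$ and means $\bar w_i$ range over nondegenerate compact intervals, with all mean vectors interior to $\mathcal W$. Both assumptions hold for small $\kappa$, and $m=2d$. Hence $T_{\rm pk}(K)=2d$ for large $K$, and a single phase attains it.

Here $w_{\mathbf z}$ is the mean of the conflated Gaussian of [3] with equal device weights. By Theorem 3, finding that mean alone within $K^{-a}$ already takes $2d$ uses for large $K$. With full covariance matrices, the exact cost is $m=d(d+3)/2$.

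### B. Logistic and Poisson Regression

Let each device hold one sample $z=(\chi,y)$, with $|\chi|\le1$ and

$$\ell_z(w)=\psi(\chi^\intercal w)-y\,\chi^\intercal w.$$

Logistic regression has $\psi(s)=\ln(1+e^s)$ and $y\in\{0,1\}$. Poisson regression has $\psi(s)=e^s$ and $y\in\{0,\dots,y_{\max}\}$, for a sufficiently large constant $y_{\max}$. Assumption 1 holds in both cases. For Assumption 2, take $\kappa$ small, the coordinate vectors as covariates, and labels with mean $\psi'(\chi^\intercal w_0)$ for an interior point $w_0$.

**Theorem 6.** For logistic and Poisson regression in any fixed dimension,

$$T_{\rm pk}(K)=\Theta(\log\log K),\qquad T_{\rm av}(K)=\Theta(\log\log\log K).$$

The second lower bound holds even if $P$ grows polynomially in $K$.

*Proof.* See Appendix E. ∎

## VII. Conclusion

We determined how the airtime of posterior aggregation scales with the number of devices. Under a peak constraint, it follows the law (4), analog transmission is order-optimal, and constant time is possible exactly for exponential families. Under an average constraint, the optimal airtime of logistic and Poisson regression is exponentially smaller.

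These results are asymptotic in $K$ for a fixed model. The constants are not tight in $d$, and the threshold that our proof gives for $T_{\rm pk}=m$ is at least doubly exponential in $m$. We treat a free downlink, analytic losses, and a single well-separated mode, which excludes ReLU networks. A law for every model under an average constraint remains open.

## Appendix A: Proof of Lemma 2

Normalize $\sigma=1$ and put $\lambda=\sqrt{T\Gamma}$. Constants in this appendix are absolute. Let $v_1,\dots,v_K\in\mathbb R^T$ be independent with $|v_k|\le\lambda$, let $S=\sum_kv_k$, and let $N$ be an independent standard Gaussian vector. Denote the density of $S+N$ by $f$.

*Step 1: Height of the density.* Put $R=2\lambda\sqrt T$. Convolve $e^{-|s|/R}$ with the Fejér probability density whose Fourier transform is $(1-R|u|)_+$. By the triangle inequality, the result is at least $ce^{-|s|/R}$. A constant multiple $g$ of it therefore dominates the standard normal density. Its Fourier transform is supported on $[-1/R,1/R]$ and bounded by $CR$. Fourier inversion gives

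$$f(y)\le\mathbb E\prod_tg(y_t-S_t)\le(CR)^T\int_{|u|\le1/(2\lambda)}\big|\mathbb Ee^{iu^\intercal S}\big|\,du.$$

In this range, $|u^\intercal(v_k-v_k')|\le1$ for an independent copy $v_k'$. Hence

$$\big|\mathbb Ee^{iu^\intercal v_k}\big|^2=\mathbb E\cos\big(u^\intercal(v_k-v_k')\big)\le\exp\big(-\tfrac23\operatorname{Var}(u^\intercal v_k)\big).$$

Since $|u|\le1$, the integrand is at most $C\exp(-u^\intercal(I+\operatorname{Cov}S)u/3)$. Therefore

$$\sup f\le(C\lambda\sqrt T)^T\det(I+\operatorname{Cov}S)^{-1/2}.\tag{8}$$

*Step 2: Tails.* Suppose $\Sigma\succeq I$ and $\Sigma/2\preceq I+\operatorname{Cov}S\preceq2\Sigma$. Given $y$, choose $u$ with

$$u^\intercal\Sigma u=\lambda^{-2},\qquad u^\intercal(y-\mathbb ES)=|\Sigma^{-1/2}(y-\mathbb ES)|/\lambda.$$

Then $|u^\intercal v_k|\le1$. Tilting the law of $v_k$ by $e^{u^\intercal v_k}$ multiplies its probabilities, and hence its covariance, by at least $e^{-2}$. Tilting $N$ only shifts it. Thus (8) holds for the tilted density $f_u$, with $\Sigma$ in the determinant and a larger $C$.

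The inequality $e^s\le1+s+2s^2$ for $|s|\le2$ gives $\mathbb Ee^{u^\intercal(S+N-\mathbb ES)}\le e^4$. Hence $f(y)\le e^4e^{-u^\intercal(y-\mathbb ES)}f_u(y)$, and

$$f(y)\le\frac{(C\lambda\sqrt T)^T}{\sqrt{\det\Sigma}}\exp\big(-|\Sigma^{-1/2}(y-\mathbb ES)|/\lambda\big).\tag{9}$$

*Step 3: Simulation.* For fixed $y\in\mathbb R^T$, let $v_k(z;y)$ be the vector $(h_{k,t}X_{k,t})_{t\le T}$ produced by data $z$ and feedback $y$. The transcript density $p_x(y)$ is the density of $\sum_kv_k(z_k;y)+N$, evaluated at that same $y$. Define

$$\bar v_x(y)=\sum_k\mathbb E_{\mu_x}v_k(\cdot;y),\qquad\Sigma(y)=I+\sum_k\operatorname{Cov}_\mu v_k(\cdot;y)=L(y)L(y)^\intercal,$$

where $L(y)$ is the lower-triangular Cholesky factor. Entry $t$ of $\bar v_x(y)$ and row $t$ of $L(y)$ depend on $y$ only through $y_1,\dots,y_{t-1}$. The former is affine in $x$, and the latter does not involve $x$.

The simulator draws $\xi\in\mathbb R^T$ with density $e^{-|\xi|/\lambda}/Z$. Since $|\xi|\ge\sum_t|\xi_t|/\sqrt T$, we have $Z\le(2\lambda\sqrt T)^T$. It then sets, successively,

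$$\tilde Y_t=\bar v_{x,t}(\tilde Y)+\sum_{i\le t}L_{ti}(\tilde Y)\xi_i.$$

Each step takes one linear query. By successive one-dimensional substitutions, $\tilde Y$ has density

$$\frac{\exp\big(-|L(y)^{-1}(y-\bar v_x(y))|/\lambda\big)}{Z\sqrt{\det\Sigma(y)}}.$$

The bounds $\mu/2\le\mu_x\le2\mu$ give the covariance comparison of Step 2. By (9), $p_x$ is everywhere at most $(CT^2\Gamma)^T$ times this density. ∎

## Appendix B: Proof of Theorem 2

We track the Hessian of $G$, averaged over the directions not yet queried. Convexity prevents its small eigenspaces from rotating with the answer to a query, so a query cannot make it much more degenerate.

### A. Two Facts about Holomorphic Functions

The first is a standard Remez-type estimate, proved here to fix the constants.

**Lemma 3.** Let $0<\gamma\le1$, and let $g$ be holomorphic with $|g|\le1$ on $|s|\le R=500/\gamma^2$. If $|g|\le\epsilon$ on a subset of $[-1,1]$ of measure at least $\gamma$, then $|g|\le9\sqrt\epsilon$ on $|s|\le3$.

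*Proof.* We may assume $0<\epsilon<1$. Choose $k\ge0$ with $R^{-k-1}<\epsilon\le R^{-k}$, and let $g_k$ be the Taylor polynomial of degree $k$. Then $|g-g_k|$ is at most $2\epsilon$ on $[-1,1]$ and at most $6\cdot3^k\epsilon$ on $|s|\le3$.

For $k\ge1$, the closed set $\{|g|\le\epsilon\}\cap[-1,1]$ contains $k+1$ points with consecutive gaps at least $\gamma/k$. Lagrange interpolation gives, on $|s|\le3$,

$$|g_k|\le3\epsilon(8k/\gamma)^k/k!\le3\epsilon(22/\gamma)^k.$$

The last bound also holds for $k=0$. Finally, $3^k\le(22/\gamma)^k\le R^{k/2}\le\epsilon^{-1/2}$. ∎

The lemma extends to matrices in operator norm by pairing with unit vectors.

The second fact is Cartan's minimum modulus theorem [16, Ch. I, Thm. 11]. Let $f$ be holomorphic on $|s|\le2eR$ with $f(0)=1$, and let $0<\eta<1$. On $|s|\le R$, outside discs whose radii sum to at most $4\eta R$,

$$\ln|f(s)|\ge-\Big(2+\ln\frac{3e}{2\eta}\Big)\ln\max_{|s'|\le2eR}|f(s')|.$$

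Take $R=2$ and $\eta=1/100$. If $q$ is holomorphic with $|q|\le1$ on $|s|\le11$ and $q(0)\ne0$, then

$$|q(s)|\ge|q(0)|^{10}\quad\text{on some circle }|s|=\varrho\in[1,2].\tag{10}$$

### B. Rigidity of Small Eigenspaces

Let $e_j(M)$ be the $j$th elementary symmetric function of the eigenvalues of $M$, with $e_0=1$. Let $\mathbb B$ denote the closed real unit ball.

**Lemma 4.** Let $M$ map the ball of radius $1500$ in $\mathbb C^p$ holomorphically to symmetric $k\times k$ matrices, with $\|M\|\le1/(2k)$. On $\mathbb B$, suppose $M$ is real and positive semidefinite and, for some $L\ge1$,

$$|(\partial_uM)v|\le L(v^\intercal Mv)^{1/2}\quad\text{for all unit }u\in\mathbb R^p\text{ and all }v\in\mathbb R^k.\tag{11}$$

Put $a_j=-\ln\max_{\mathbb B}e_j(M)$. Fix $1\le j\le k$ and $X\ge0$. If every subspace of dimension $k-j+1$ contains a unit vector $v$ with $\max_{\mathbb B}v^\intercal Mv\ge e^{-X}$, then

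$$a_j\le100(a_{j-1}+X+k+\ln L).$$

*Proof.* Put $\epsilon=e^{-a_j}$ and $\alpha=e^{-a_{j-1}}$. We may assume $\alpha>0$. Let $x_0\in\mathbb B$ maximize $e_{j-1}(M)$. Fix any $x\in\mathbb B$ and write $M(s)$ for $M(x_0+s(x-x_0))$, where $|s|\le501$.

Define $Q_{-1}=0$ and $Q_i=e_i(M)I-MQ_{i-1}$. These matrices are symmetric and commute with $M$. They have norm at most $2$, because $|e_i(M)|\le1$. For $s\in[0,1]$, the $l$th eigenvalue of $Q_i$ is the $i$th elementary symmetric function of the eigenvalues of $M$ other than the $l$th.

Write $q=e_{j-1}(M)$, $Q=Q_{j-1}$, and $S=Q_{j-2}$. On $[0,1]$ we have $\|MQ\|\le\epsilon$ and $\|Q\|\le1$, so (11) gives $\|M'Q\|\le2L\sqrt\epsilon$. By Cauchy's estimate, both $MQ$ and $M'Q$ have norm at most $1$ on $|s|\le500$. Lemma 3 bounds both on $|s|\le3$ by

$$\zeta=13L^{1/2}\epsilon^{1/4}.$$

On $|s|\le2$, Cauchy's estimate now gives $\|MQ'\|=\|(MQ)'-M'Q\|\le2\zeta$ and $\|S'\|\le2$. The identity $qI=Q+SM$ and its derivative yield

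$$qQ'-q'Q=(QQ'-Q'Q)+SMQ'-S'MQ-SM'Q.$$

The left side is symmetric and the commutator is antisymmetric. Taking symmetric parts gives $\|qQ'-q'Q\|\le8\zeta$ on $|s|\le2$.

On the circle from (10), it follows that $\|(Q/q)'\|\le8\zeta\alpha^{-20}$. Put $Q_*=Q(\varrho)/q(\varrho)$. Integration along the circle gives $\|Q-qQ_*\|\le51\zeta\alpha^{-20}$ there, and the maximum principle gives the same bound at $s=0$. Hence $\|Q/q-Q(0)/\alpha\|\le102\zeta\alpha^{-21}$ on the circle. Multiplying by $M$ and using $\|MQ\|\le\zeta$, we obtain

$$\|M(s)Q(0)/\alpha\|\le52\zeta\alpha^{-21}.$$

By the maximum principle, this also holds at $s=1$.

Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $M(x_0)$, and let $E$ be spanned by eigenvectors $j,\dots,k$. On $E$, the eigenvalues of $Q(0)$ are at least $\lambda_1\cdots\lambda_{j-1}\ge2^{-k}\alpha$. Thus every unit $v\in E$ satisfies

$$v^\intercal M(x)v\le676\cdot2^kL^{1/2}\epsilon^{1/4}\alpha^{-21}.$$

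The space $E$ has dimension $k-j+1$ and does not depend on $x$. The right side is therefore at least $e^{-X}$, and taking logarithms proves the claim. ∎

### C. Adaptive Queries

Put $H=\nabla^2G$, $\gamma=\delta n^{-n-2}$, $r=\gamma^2$, and $\omega(u)=(1-|u|^2)_+^2$. For a subspace $V\subset\mathbb R^n$, define the quadratic form on $V$

$$M_V(x)=\int_V\omega(u)\,H(x+ru)|_V\,du.$$

Unit balls have volume below $6$ in every dimension, so $\|M_V\|\le1/(2n)$.

Let $x$ be real, let $a\in\mathbb R^n$ and $v'\in V$ be unit vectors, and let $v\in V$. Symmetry of third derivatives and integration by parts give

$$r\,v'^\intercal(\partial_aM_V)v=-\int_V(\partial_{v'}\omega)(u)\,a^\intercal H(x+ru)v\,du.$$

Here $|\nabla\omega|\le4\sqrt\omega$, and convexity gives $|a^\intercal Hv|\le(v^\intercal Hv)^{1/2}/10$. Since $0.4\sqrt6<1$, the Cauchy–Schwarz inequality yields

$$r\,|(\partial_aM_V)v|\le(v^\intercal M_Vv)^{1/2}.\tag{12}$$

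For $U\ge n$ and real $|x|\le2$, call $(x,V)$ *$U$-good* if

$$e_j(M_V(x))\ge\exp(-200^jU)\quad\text{for }1\le j\le\dim V.$$

*Step 1: A good center.* Given a unit $v$, take $x\in\mathbb B$ attaining the maximum in (6). By Cauchy's estimate, $H$ is $1$-Lipschitz on $2\mathbb B$. Integrating over $|u|\le e^{-\beta}/2$ gives

$$v^\intercal M_{\mathbb R^n}(x)v\ge\tfrac14e^{-\beta}\big(e^{-\beta}/\sqrt n\big)^n\ge e^{-4n^2\beta}.$$

Apply Lemma 4 to $M_{\mathbb R^n}$ with $L=1/r$, for $j=1,\dots,n$ in turn. This gives $a_n\le U_0$, where

$$U_0=101^n\big(4n^2\beta+n+\ln(1/r)\big).$$

The eigenvalues lie in $[0,1]$, so $e_j\ge e_n$. Hence some $x_0\in\mathbb B$ makes $(x_0,\mathbb R^n)$ $U_0$-good.

*Step 2: One query.* Let $(x,V)$ be $U$-good with $\dim V=k+1\ge2$. Take a unit $a\in V$ and put $V'=V\cap a^\perp$. We claim that $(x+rsa,V')$ is $(2\cdot10^5U)$-good for all $s\in[-1,1]$ outside a set of measure at most $k\gamma$.

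The matrix $M(s)=M_{V'}(x+rsa)$ is holomorphic on $|s|\le1000/r$. By (12), it satisfies (11) with $L=1$. Since $\omega(sa+u)\le\omega(u)$ for $u\in V'$, Fubini's theorem gives

$$v^\intercal M_V(x)v\le2\max_{s\in[-1,1]}v^\intercal M(s)v,\qquad v\in V'.$$

The eigenvalues of $M_V(x)$ are at most $1/(k+1)$. Hence its $(j+1)$th largest eigenvalue is at least $e_{j+1}(M_V(x))/(k+1)$. Every subspace of $V'$ of dimension $k-j+1$ meets the span of the top $j+1$ eigenvectors nontrivially. Lemma 4 therefore applies with $X=200^{j+1}U+\ln(2n)$ and gives

$$a_j\le100a_{j-1}+200^{j+2}U.$$

By induction from $a_0=0$, we get $a_j\le2\cdot200^{j+2}U$. Lemma 3 shows that, outside a set of measure $\gamma$,

$$e_j(M(s))\ge e^{-2a_j}/100\ge\exp(-5\cdot200^{j+2}U).$$

A union bound over $j$ proves the claim.

*Step 3: The last direction.* Let $(x,V)$ be $U$-good with $V$ spanned by a unit vector $a$. The function $\phi(s)=a^\intercal H(x+rsa)a$ has maximum at least $e^{-200U}/2$ on $[-1,1]$. By Lemma 3, it exceeds $e^{-400U}/400$ outside a set of measure $\gamma$.

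The function $s\mapsto a^\intercal\nabla G(x+rsa)$ is nondecreasing with derivative $r\phi$. Put

$$\eta=\gamma re^{-400U}/800.\tag{13}$$

The values of $s\in[-1,1]$ at which this function is within $\eta$ of a prescribed number thus form an interval of length at most $2\gamma$.

*Step 4: The success probability.* Let the hidden point be $x_0+ry$, with $y$ uniform on $\mathbb B$, and fix the algorithm's randomness. By orthogonalizing and adding queries, we may assume that it makes $n-1$ orthonormal queries $v_1,\dots,v_{n-1}$. Complete them to a basis with $v_n$ and put $s_i=v_i^\intercal y$.

The adaptive map $y\mapsto s$ preserves the norm and the standard Gaussian law. Hence it also preserves the uniform law on $\mathbb B$, whose density is at most $(\sqrt n/2)^n$.

Apply Step 2 to $s_1,\dots,s_{n-1}$ in turn, and Step 3 to $s_n$, with $U=(2\cdot10^5)^{n-1}U_0$ in (13). All centers have norm at most $1+r\sqrt n\le2$. The set of $s\in[-1,1]^n$ on which the error is at most $\eta$ has volume at most $2^nn^2\gamma$. Its probability is therefore at most $n^{n/2+2}\gamma\le\delta$. Finally, $\ln(1/\eta)\le A^n(\beta+\ln(1/\delta))$ for an absolute $A$. ∎

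## Appendix C: Proof of Theorem 3

We may assume that $b_T>0$, that $T\le\ln K$, and that $K$ is large, since otherwise (7) is immediate. Put $n=\max\{d,T+1\}$.

*Step 1: Independent likelihood directions.* The gradients $\nabla\ell_z(w_0)$ have $\mu_0$-mean zero, so their differences span $\mathbb R^d$. Choose $z^0,\dots,z^d$ such that the functions $f_i=\ell_{z^i}-\ell_{z^0}$, $1\le i\le d$, have independent gradients at $w_0$. For $d\le i<n$, use (3) to choose $z^{i+1}$ such that $f_{i+1}=\ell_{z^{i+1}}-\ell_{z^0}$ has $\|\cdot\|_\circ$-distance at least $b_T/2$ from $\operatorname{span}(f_1,\dots,f_i)$.

Each $f_i$ is then at distance at least $b=\min\{c,b_T/2\}$ from the span of its predecessors. For $f_v=\sum_iv_if_i$, we get $|v_n|\le\|f_v\|_\circ/b$. Deleting the last term thus multiplies the seminorm by at most $1+2B/b$. Iterating gives

$$\|f_v\|_\circ\ge\exp(-Cn\beta_T)\quad\text{for }|v|=1.\tag{14}$$

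*Step 2: The population.* For small constants $\eta$ and $\rho_0$, put $\rho=\rho_0/n^2$ and

$$\mu=(1-\eta)\mu_0+\frac\eta{n+1}\sum_{i=0}^n\delta_{z^i},\qquad\mu_x=\mu+\rho\sum_{i=1}^nx_i(\delta_{z^i}-\delta_{z^0}).$$

Then $\mu/2\le\mu_x\le2\mu$ for real $|x|\le2$. Write $F_x=F_\mu+\rho f_x$.

For complex $|x|<2000$, $F_x$ is uniformly close to $F_{\mu_0}$ on the complex neighborhood of $\mathcal W$. Hence $w\mapsto w-\nabla^2F_{\mu_0}(w_0)^{-1}\nabla F_x(w)$ is a $\frac12$-contraction of a fixed small complex ball around $w_0$. Its fixed point $w(x)$ is holomorphic in $x$, and $S=\nabla^2F_x(w(x))$ has a uniformly bounded inverse. For real $x$, $w(x)$ minimizes $F_x$.

Put $G(x)=-F_x(w(x))$ and $\mathbf f=(f_1,\dots,f_n)$, and let $J$ be the Jacobian of $\mathbf f$ at $w(x)$. Then

$$\nabla G(x)=-\rho\,\mathbf f(w(x)),\qquad\nabla^2G(x)=\rho^2JS^{-1}J^\intercal.\tag{15}$$

Thus $G$ is convex at real points, and $\|\nabla^2G\|\le Cn\rho^2\le1/(100n)$ for small $\rho_0$.

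*Step 3: Nondegeneracy.* For real $w$ with $|w-w(0)|\le c\rho$, the linear system

$$\nabla F_\mu(w)+\rho\sum_{i\le d}x_i\nabla f_i(w)=0$$

has a solution with $|x|\le1$. So $w(\mathbb B)$ contains this ball.

For a unit $v$, put $g=(f_v-f_v(w(0)))/(4B\sqrt n)$. Then $|g|\le1$ on the complex neighborhood. By (14), some $w'\in\mathcal W$ has $|g(w')|\ge e^{-Cn\beta_T}$. Let $\epsilon$ be the maximum of $|g|$ on the ball just described.

Apply Lemma 3 repeatedly along the segment from $w(0)$ to $w'$, to subsegments of half-length at most $r_0/501$. Each application doubles the covered length or extends it by a fixed amount. After $k\le\log_2(1/\rho)+C$ applications, we obtain $|g(w')|\le81(\epsilon/81)^{2^{-k}}$. Hence $\epsilon\ge\exp(-Cn^3\beta_T)$.

By the mean value theorem, a bound of the same form holds for $|\nabla f_v|$ somewhere in the ball. Equation (15) gives $v^\intercal\nabla^2G(x)v\ge c\rho^2|\nabla f_v(w(x))|^2$, so (6) holds with $\beta=Cn^3\beta_T$.

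*Step 4: Reduction.* Put $\Gamma=1+3(P/\sigma^2)\ln K$. By a union bound, all gains satisfy the hypothesis of Lemma 2 with probability $1-o(1)$. Take $\Lambda$ from that lemma, or $\Lambda=1$ if $T=0$. Draw $x$ from the ball of Theorem 2 with $\delta=p/(4\Lambda)$, and draw the datasets i.i.d. from $\mu_x$.

The support has size $O(n)$, so with probability $1-o(1)$ the empirical distribution is within $K^{-1/3}$ of $\mu_x$ in total variation. On this event, $\mathbf z$ is regular and $|w_{\mathbf z}-w(x)|\le CK^{-1/3}$.

Project $\hat w$ onto $\mathcal W$. By (15), with probability at least $p/2$, the gains are admissible and $-\rho\,\mathbf f(\hat w)$ is within $CK^{-a}$ of $\nabla G(x)$. Fix admissible gains and protocol randomness that retain this success probability. Lemma 2 gives an algorithm with $T\le n-1$ linear queries and success probability at least $p/(2\Lambda)>\delta$. Theorem 2 then forces

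$$a\ln K\le C+A^n\big(Cn^3\beta_T+\ln(4\Lambda/p)\big).$$

Since $n\le T+d$, this implies (7). ∎

## Appendix D: Proof of Theorem 5

*Step 1: Many averages in one use.* Suppose $u\ge1$ and $qu\le(\ln K)/112$. We estimate the averages of $q$ statistics $\phi_i:\mathcal Z\to[0,1]$ within $e^{-u}$.

Using shared randomness, select $s=\lceil e^{3u}\rceil$ devices uniformly without replacement. Each forms the integer

$$W_k=\sum_{i=1}^q(s^2+1)^{i-1}\operatorname{round}(s\phi_i(z_k))<(s^2+1)^q\le K^{1/16}.$$

It sends $\sqrt PK^{1/16}W_k/h_{k,t}$ if $h_{k,t}\ge K^{-1/8}$. All other devices are silent. The peak power is at most $P\sqrt K$. Since $s\le K^{1/32}$, each device has average power at most $P$.

With probability $1-O(K^{-1/5})$, every selected device transmits and rounding recovers $\sum_kW_k$ exactly. No carries occur in base $s^2+1$, so the BS recovers all $q$ sums. By Hoeffding's inequality, the resulting averages are within $e^{-u}$ of the population averages, except with probability $2q\exp(-e^u/2)$.

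*Step 2: Refinement.* Suppose $|\hat w-w_{\mathbf z}|\le e^{-u}$, where $u$ exceeds a large constant. Steps 1 and 2 of Algorithm 1 provide such a starting point in $O(1)$ uses.

For $D\ge4$, apply Step 1 with accuracy $e^{-Du}$ to the Taylor coefficients of $\ell_z$ at $\hat w$ of degree at most $D$, rescaled to $[0,1]$ using Cauchy's bounds. There are at most $(D+1)^d$ of them. On the ball of radius $e^{-u}$ around $\hat w$, the resulting polynomial approximates $F_{\mathbf z}$ within

$$C(Ce^{-u})^D\le\tfrac\kappa2e^{-Du/2}.$$

By (1), its minimizer over that ball is within $e^{-Du/4}$ of $w_{\mathbf z}$.

Put $R=(\ln K)/u$ and $D=\lfloor(R/112)^{1/(d+1)}\rfloor-1$, which meets the condition of Step 1. While $R$ exceeds a suitable constant, one use replaces $R$ by

$$4R/D\le R^{1-1/(2d+2)}.$$

Initially $R\le\ln K$, so $R$ is bounded after $O(\log\log\log K)$ uses. Each use has $Du\ge c(\ln K)^{1/(d+1)}$, so the total failure probability is $o(1)$.

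The error is now $K^{-c}$. A constant number of analog Newton steps reduce it to $O(K^{-3/5})$, and Step 4 of Algorithm 1 completes the protocol. ∎

## Appendix E: Proof of Theorem 6

### A. Polynomial Directions and Widths

For a signed measure $\nu$, let $\|\nu\|_1$ denote its total mass in absolute value.

**Lemma 5.** In both regression models, for integers $L\ge j\ge1$, there is a signed measure $\nu_j$ of total mass zero on at most $2L+2$ samples such that

$$\|\nu_j\|_1\le(2L)^{Cj},\qquad\|F_{\nu_j}-w_1^{2j}\|_{C^2(\mathcal W)}\le(2L)^{Cj}4^{-L}.$$

*Proof.* The Taylor coefficients $c_i$ of $\psi$ at zero satisfy $|c_i|\le1$. The even ones satisfy $|c_{2j}|\ge(2j)^{-Cj}$. Indeed, $c_{2j}=1/(2j)!$ in the Poisson case, and $|c_{2j}|=j^{-1}\pi^{-2j}\sum_{l\ge0}(2l+1)^{-2j}$ in the logistic case.

Choose $\alpha_0\in(0,1]$ with $|\alpha_0w_1|\le1/2$ on the complex neighborhood of $\mathcal W$. Use samples with $y=0$ and $\chi=(\alpha\alpha_0,0,\dots,0)$, where $\alpha\in[-1,1]$. Their losses differ by at most $4^{-L}$ from the Taylor polynomial of degree $2L$ in $\alpha$.

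By Markov's derivative inequality, extracting the coefficient of $\alpha^{2j}$ is a functional of norm at most $(2L)^{4j}$ on such polynomials, under the supremum norm on $[-1,1]$. By duality and Carathéodory's theorem, a signed measure of the same norm on at most $2L+2$ points represents it. This measure annihilates constants. Divide it by $c_{2j}\alpha_0^{2j}$ and apply Cauchy's estimates to the remainder. ∎

For $t\ge1$, apply Lemma 5 to $j=1,\dots,t+1$. By (3), each $w_1^{2j}$ lies within $(2L)^{Ct}(2b_t+4^{-L})$ of one fixed linear space of dimension at most $t$, in the seminorm $\|\cdot\|_\circ$. Some combination of these monomials, with absolute coefficients summing to one, therefore has seminorm at most that quantity.

On the other hand, interpolation on a fixed interval bounds the coefficients of a polynomial of degree $2t+2$ by $C^t$ times its supremum. So this combination has seminorm at least $C^{-t}$. Taking $L$ to be a large multiple of $t^2$ gives $\beta_t\le Ct\ln(t+1)$. Hence $\tau(K)\sim\log_2\ln K$, and Theorem 4 proves the peak-power assertion.

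### B. Converse under an Average Constraint

The upper bound is Theorem 5. For the lower bound, we use an entropy form of round elimination [17] on a polynomial root problem like that of [9]. We may assume $1\le T\le\ln\ln K$.

*Step 1: Two parties.* Divide the devices into halves $\mathsf A$ and $\mathsf B$. In each channel use, each half announces its received contribution plus independent $\mathcal N(0,\sigma^2/2)$ noise. The two messages add up to $Y_t$. Let $\Pi$ consist of all gains, all protocol randomness, and the messages so far. If the inputs of the halves are independent, they remain independent given $\Pi$, because the transcript density factorizes.

A squared contribution is at most $(\sum_kh_{k,t}^2)(\sum_kX_{k,t}^2)$. Condition on the gains, apply the Gaussian entropy bound, and then use Jensen's inequality. Each message carries at most

$$\tfrac12\ln(1+K)+\tfrac12\ln(1+2KP/\sigma^2)$$

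nats. For $P\le K^{O(1)}$, the information in $\Pi$ about the inputs is thus at most $J=CT\ln K$, where $C\ge1$.

*Step 2: The population.* Put $n=\lceil J^{1/4}\rceil$, $L=\lceil\ln K\rceil$, and $\rho=(2L)^{-C_2n}$ for a large constant $C_2$. Since the gradients in Assumption 2 span $\mathbb R^d$, a small fixed perturbation $\mu_1$ of $\mu_0$ has a minimizer whose first coordinate is nonzero. Define

$$\mu=\Big(1-\frac1n\Big)\mu_1+\frac1n\frac{\sum_{j\le n}|\nu_j|}{\sum_{j\le n}\|\nu_j\|_1},\qquad\mu_x=\mu+\rho\sum_{j\le n}x_j\nu_j.$$

These are probability distributions for $x\in[-1,1]^n$. Draw $x^{\mathsf A}$ and $x^{\mathsf B}$ independently and uniformly from this cube. The halves draw their data i.i.d. from $\mu_{x^{\mathsf A}}$ and $\mu_{x^{\mathsf B}}$, respectively. Let $\theta$ be the first coordinate of the minimizer of

$$F_\mu(w)+\frac\rho2\sum_{j\le n}(x_j^{\mathsf A}+x_j^{\mathsf B})w_1^{2j}.\tag{16}$$

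The support has size $O(nL)$. By Lemma 5, with probability $1-o(1)$, $F_{\mathbf z}$ is within $O(K^{-1/3})$ of (16) in $C^2$ and is regular. A sample from the output of a protocol satisfying (5) therefore estimates $\theta$ within $CK^{-1/3}$, with probability bounded away from zero.

The function (16) tends uniformly to $F_{\mu_1}$ in $C^2$. Hence $\theta$ lies in a fixed closed interval that avoids zero and has length at most one. Minimizing $F_\mu$ locally over the other coordinates gives a function $\phi$ such that

$$\phi'(\theta)+\rho\sum_{j\le n}j(x_j^{\mathsf A}+x_j^{\mathsf B})\theta^{2j-1}=0.\tag{17}$$

The derivative of the left side in $\theta$ lies between two positive constants.

*Step 3: Comparing the parties' knowledge.* With $\mathsf h$ denoting differential entropy, put

$$u_{\mathsf A}=-\mathsf h(\theta|x^{\mathsf A},\Pi)\ge0,\qquad u_{\mathsf B}=-\mathsf h(\theta|x^{\mathsf B},\Pi)\ge0.$$

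We claim that, for every integer $1\le D\le n$,

$$u_{\mathsf A}\le\frac{I(x^{\mathsf B};\Pi)}D+(D-1)u_{\mathsf B}+C_3D+\ln\frac1\rho,\tag{18}$$

and likewise with the parties exchanged.

Given $\Pi$, draw $D$ independent copies of $x^{\mathsf A}$, independently of $x^{\mathsf B}$. Let $\theta_1,\dots,\theta_D$ be the corresponding roots of (17). Let $\mathcal C$ consist of $\Pi$, these copies, and the last $n-D$ coordinates of $x^{\mathsf B}$. Let $\xi$ denote the first $D$ coordinates of $x^{\mathsf B}$. Then

$$\mathsf h(\theta_1,\dots,\theta_D|\mathcal C)\le-Du_{\mathsf A},\qquad\mathsf h(\xi|\mathcal C)\ge-I(x^{\mathsf B};\Pi).$$

Given $\mathcal C$, equations (17) form a linear system for $\xi$ whose matrix is a scaled Vandermonde matrix in the $\theta_l^2$. Thus $\xi\mapsto(\theta_l)_{l\le D}$ is injective wherever the roots are distinct. Implicit differentiation shows that its Jacobian determinant has modulus at least

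$$\rho^Dc^{D^2}\prod_{l<l'}|\theta_l-\theta_{l'}|.$$

For $D=1$, the change-of-variables formula for entropy proves (18). In particular, $u_{\mathsf A}$ and $u_{\mathsf B}$ are finite. Given $(x^{\mathsf B},\Pi)$, the roots are therefore independent with densities, and so are distinct almost surely. Gibbs' inequality, with reference density proportional to $|\theta-\theta_{l'}|^{-1/2}$ on the interval, gives

$$\mathbb E\ln\frac1{|\theta_l-\theta_{l'}|}\le2u_{\mathsf B}+3.$$

Summing over pairs and changing variables again proves (18) for every $D$.

*Step 4: Counting messages.* Put $U=\max\{u_{\mathsf A},u_{\mathsf B}\}+C_3+\ln(1/\rho)$. Before any message, (18) with $D=1$ gives $U=O(n\ln\ln K)\le\sqrt J$ for large $K$.

A message from $\mathsf B$ leaves $u_{\mathsf B}$ unchanged, since it is independent of $x^{\mathsf A}$ given $x^{\mathsf B}$ and the earlier transcript. The same holds with the parties exchanged. By (18), one message therefore raises $U$ to at most $J/D+2DU$. Using $D=\lceil J^{2^{-i-2}}\rceil$ for message $i+1$, induction shows that after $i$ messages

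$$U\le5^iJ^{1-2^{-i-1}}.$$

After $2T$ messages, the transcript locates $\theta$ within $CK^{-1/3}$ with constant probability. Conditioning on this event gives $-\mathsf h(\theta|\Pi)\ge c\ln K$, and hence $U\ge c\ln K$. Since $J=CT\ln K$, it follows that

$$(\ln K)^{2^{-2T-1}}\le CT\,25^T.$$

Thus $\ln\ln K\le CT4^T$, which gives $T=\Omega(\log\log\log K)$. ∎
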